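# Admissibility of Nonlinear Smoothers When the Error Variance Is Unknown

Claude

*Autonomous unpublished manuscript*

An unrestricted normal mean vector is estimated under quadratic loss, with unknown variance and no replications, as in fixed-design nonparametric regression. Cohen's theorem on admissible linear estimators is extended to a class of smooth nonlinear estimators. Penalized least squares is shown to be exactly admissible for every convex penalty that tends to infinity and has locally Hölder second derivatives. This is false when the variance is known. In contrast, the lasso and trend filtering are inadmissible outside degenerate cases. For smooth estimators that shrink nondegenerately toward a point, a no-cycle condition from revealed preference theory decides admissibility, except at one critical amount of shrinkage. Under rank and regularity conditions, kernel estimators with data-driven bandwidths and splines tuned by generalized cross-validation are inadmissible. Finally, Zhao's eigenvalue correction is modified so that it is valid for every rule that selects a bandwidth from a finite grid.

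KEY WORDS: Admissibility; Cross-validation; Lasso; Nonparametric regression; Penalized least squares; Revealed preference.

## 1. INTRODUCTION

Suppose that one vector

$$Y\sim N(\theta,\sigma^2I),\qquad \theta\in\mathbb R^n,\quad \sigma>0,\quad n\ge2,\tag{1}$$

is observed, with both parameters unknown, and that $\theta$ is estimated under squared error loss. With $\theta_i=m(x_i)$, this is regression with no restriction on $m$ and no independent estimate of $\sigma$.

Linear estimators are well understood. For known $\sigma$, Cohen (1966) proved that $MY$ is admissible if and only if $M$ is symmetric, its eigenvalues lie in $[0,1]$, and at most two of them equal 1. Zhao (1999) gave explicit improvements, not involving $\sigma$, when either of the first two conditions fails. She applied them to kernel estimators with a fixed bandwidth and left open the case of a bandwidth chosen from the data. Such a choice makes the estimator nonlinear. So does a nonquadratic penalty $f$ in

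$$\delta(y)=\arg\min_\theta\{\tfrac12|y-\theta|^2+f(\theta)\}.\tag{2}$$

This article asks which of these nonlinear smoothers can be uniformly improved.

When $\sigma$ is known, admissible estimators are generalized Bayes and hence real analytic (Brown 1971). In that setting Chatterjee (2014) proved that least squares under a convex constraint is admissible up to a universal constant factor, and Chen, Guntuboyina, and Zhang (2017) extended this to convex penalties. Gribonval (2011) showed that posterior means have the form (2), with $f$ possibly nonconvex. For unknown $\sigma$, Maruyama and Strawderman (2021, 2023) proved admissibility of certain generalized Bayes estimators when an independent variance estimate is available. These results do not settle the question in model (1), where a single competitor must work at every noise level.

Section 2 shows that Cohen's conditions, applied to the Jacobian, continue to govern a large class of smooth nonlinear estimators. In particular, (2) is exactly admissible whenever $f$ is convex, tends to infinity, and has a locally Hölder Hessian. Section 3 gives two constructions of better estimators. One exploits a cycle of datasets, and it has a near converse for smooth shrinkage estimators. The other exploits a jump in the Jacobian, and it applies to the lasso. Section 4 treats data-driven smoothing parameters, and Section 5 contains examples.

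The admissibility results use the full parameter space, including arbitrarily small $\sigma$. The improvements in Section 3 are strict at every $(\theta,\sigma)$, but they are local modifications and may be numerically very small.

## 2. A CLASS OF ADMISSIBLE NONLINEAR ESTIMATORS IN MULTIVARIATE MEAN PROBLEMS

All estimators are assumed to have finite risk $R(\delta;\theta,\sigma)=E|\delta(Y)-\theta|^2$ at every $(\theta,\sigma)$. One estimator is *as good as* another if its risk is nowhere larger, and *better* if its risk is also somewhere smaller. An estimator is *admissible* if none is better. Write $r(y)=y-\delta(y)$ for the residual and $J$ for the Jacobian of $\delta$. The letter $C$ denotes constants that may change from line to line.

Call $\gamma(y)=c\exp(-\tau|y-\theta|^2/2)$, with $c,\tau>0$, a *Gaussian function* of precision $\tau$. The risk of $\delta+g$ minus that of $\delta$, at $(\theta,\tau^{-1/2})$, is a positive multiple of

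$$\Delta(\gamma)=\int\{\tau\gamma\,(|g|^2-2g\cdot r)-2g\cdot\nabla\gamma\}\,dy.\tag{3}$$

**Theorem 1.** Suppose that $J(y)$ is symmetric, is uniformly Hölder continuous in $y$, and has eigenvalues in $[c,1]$ for a constant $c>0$. Suppose that $\{y:\delta(y)=y\}$ is an affine subspace of dimension $k<n$. Then $\delta$ is admissible if and only if $k\le2$.

The next theorem needs no uniform bounds, and it allows the residual to be only proportional to a gradient.

**Theorem 2.** Suppose that $\nabla H=b\,r$, where $b$ is positive and continuous, $H$ has a locally Hölder Hessian, and $H(y)\to\infty$ as $|y|\to\infty$. Suppose that for every closed ball $K$ there are $\kappa\in(0,1)$ and a smooth function $G$ with $G'>0$ such that, for $y,z\in K$,

$$G(H(z))-G(H(y))\le G'(H(y))\,b(y)\{r(y)\cdot(z-y)+\tfrac\kappa2|z-y|^2\}.\tag{4}$$

Then $\delta$ is admissible.

**Corollary 1.** If $f$ is convex, has a locally Hölder Hessian, and tends to infinity as $|\theta|\to\infty$, then (2) is admissible.

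*Proof.* Let $H(y)$ be the minimum value in (2). Then $H\to\infty$ and $\nabla H=r$ (Moreau 1965). From $\delta+\nabla f(\delta)=y$ one gets $J=\{I+\nabla^2f(\delta)\}^{-1}$. Thus $\nabla^2H=I-J$ is locally Hölder, and on each ball it is at most $\kappa I$ for some $\kappa<1$. Apply Theorem 2 with $b=1$ and $G(t)=t$. ∎

Corollary 1 covers estimators that are not analytic, so it fails for known $\sigma$. Two lemmas are needed for the theorems.

**Lemma 1.** If $\delta+g$ is as good as $\delta$, then $|g|^2\le2g\cdot r$ almost everywhere. In particular, $g\cdot r\ge0$ and $|g|\le2|r|$.

*Proof.* The square root of the risk of $\delta$ differs from $\{E|r(Y)|^2\}^{1/2}$ by at most $\sigma\sqrt n$. As $\sigma\to0$, the latter tends to $|r(\theta)|$ at every Lebesgue point $\theta$ of $|r|^2$, the tails being controlled by finiteness of the risk at $\sigma=1$. The same holds for $\delta+g$. Hence $|r-g|\le|r|$ almost everywhere. ∎

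A *mixture* is a measure $\nu$ on Gaussian functions. Associate with it

$$q=\int\gamma\,d\nu,\qquad p=\int\tau\gamma\,d\nu.$$

Suppose that $q$ is $C^1$, that $q$ and $p(1+|r|^2)$ are integrable, and that $\delta+g$ is as good as $\delta$. Integrating (3) gives

$$\int\{p\,(|g|^2-2g\cdot r)-2g\cdot\nabla q\}\,dy\le0.\tag{5}$$

The interchanges are justified by Lemma 1, the Cauchy–Schwarz inequality, and the identity $\int|\nabla\gamma|^2/(\tau\gamma)=n\int\gamma$.

The main tool is the following representation. Approximation of smooth densities by mixtures is familiar (see Kruijer, Rousseau, and van der Vaart 2010), but here both exact equality and a sharp bound on $p$ are required.

**Lemma 2.** Let $V$ have a bounded, uniformly $\alpha$-Hölder Hessian, $0<\alpha\le1$. Let $\beta\ge0$ be bounded and uniformly continuous, and suppose that

$$V(z)\le V(y)+\nabla V(y)\cdot(z-y)+\tfrac12\beta(y)|z-y|^2\quad\text{for all }y,z.\tag{6}$$

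Fix $\eta>0$. For all large $N$ there is a mixture whose components have precision at least $N\eta$ and for which

$$q=e^{-NV},\qquad N\eta\,q\le p\le N(\beta+2\eta)\,q.$$

This holds in every dimension $n\ge1$.

*Proof.* Write $\|\cdot\|$ for the supremum norm and $[\cdot]_\alpha$ for the Hölder seminorm.

1. Put

$$D(y,z)=V(y)+\nabla V(y)\cdot(z-y)+\tfrac12\{\beta(y)+\eta\}|z-y|^2-V(z).$$

Then $\frac\eta2|z-y|^2\le D\le C|z-y|^2$ and $|\nabla_zD|\le C|z-y|$. As a function of $z$, $\exp\{-NV(z)-ND(y,z)\}$ is Gaussian with precision $N\{\beta(y)+\eta\}$. Mixing with respect to $N^{n/2}dy$ gives a pair $(q_0,p_0)$ with

$$q_0=e^{-NV}S_N,\qquad S_N(z)=N^{n/2}\int e^{-ND(y,z)}\,dy.$$

Substitute $y=z+u/\sqrt N$. Uniformly in $z$ and in bounded $u$,

$$ND\to\tfrac12u\cdot\{(\beta(z)+\eta)I-\nabla^2V(z)\}u.$$

Hence $S_N$ is bounded above and away from 0, and it converges uniformly to a uniformly continuous function $S$. Also $p_0/(Nq_0)\to\beta+\eta$ uniformly.

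Differentiation gives $\|\nabla S_N\|=O(N^{1/2})$ and

$$\nabla^2S_N=N^{n/2}\int\{N^2\nabla_zD\,\nabla_zD^{\mathsf T}-N(\beta(y)+\eta)I\}e^{-ND}dy+NS_N\nabla^2V.$$

The first term is $O(N)$ and has gradient $O(N^{3/2})$. It follows that $\ell_N=-\log S_N$ satisfies $[\nabla^2\ell_N]_\alpha=O(N^{1+\alpha/2})$.

2. Let $P_s$ denote convolution with the $N(0,sI)$ density. Let $\ell$ be bounded with a bounded $\alpha$-Hölder Hessian. Because $(P_s-I)\ell=\frac12\int_0^sP_t\operatorname{tr}\nabla^2\ell\,dt$,

$$\|(I-P_s)^2\ell\|\le Cs^{1+\alpha/2}[\nabla^2\ell]_\alpha.$$

Moreover,

$$(2P_s-P_{2s})-(2P_{2s}-P_{4s})=P_s(2I+P_s)(I-P_s)^2.$$

Telescoping along $s_j=2^{-j}s_0$ gives $\ell=\sum_{j\ge0}P_{s_j}f_j$, where $f_0=(2I-P_{s_0})\ell$ and $f_j=(2I+P_{s_j})(I-P_{s_j})^2\ell$ for $j\ge1$. These functions satisfy

$$\sum_j\|f_j\|/s_j\le3\|\ell\|/s_0+Cs_0^{\alpha/2}[\nabla^2\ell]_\alpha.\tag{7}$$

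Given $t\in(0,1)$, mollify $-\log S$ to obtain a function $\ell^*$ within $t^2$ of it that has bounded derivatives of all orders. Apply (7) to $\ell^*$ with $s_0=1$, and to $\ell_N-\ell^*$ with $s_0=t/N$. For large $N$, the two bounds total at most $C_t+CN(t+t^{\alpha/2})$, with $C$ independent of $t$. Take $t$ small and merge the two series. For all large $N$,

$$\ell_N=\sum_jP_{s_j}f_j,\qquad s_j\le1,\qquad\sum_j\|f_j\|/s_j\le N\eta/4.$$

3. Let $c=\sum\|f_j\|$. Then $q_1=\ell_N+c=\sum P_{s_j}(f_j+\|f_j\|)$ is a mixture with $p_1\le N\eta/2$. A product of Gaussian functions is Gaussian, and the precisions add. Therefore

$$q=e^{-c}q_0\sum_{m\ge0}q_1^m/m!=q_0e^{\ell_N}=e^{-NV}$$

is a mixture with $p/q=p_0/q_0+p_1$. This is at most $N(\beta+2\eta)$ for large $N$. Each component contains a factor from $q_0$, so its precision is at least $N\eta$. ∎

*Proof of Theorem 1.*

1. The assumptions give $r=\nabla H$ with $0\le\nabla^2H\le(1-c)I$. After a rigid motion, write $y=(x,z)$ with $x\in\mathbb R^k$, so that $H$ is minimized exactly on $\{z=0\}$. A finite convex function that is constant on a line is constant on each parallel line. Thus $H=H(z)$. Having a unique minimizer in $z$, it grows at least linearly in $|z|$.

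Apply Lemma 2 on $\mathbb R^{n-k}$ with $V=H$, $\beta=1-c$, and $\eta=c/2$. For a fixed large $N$ this gives a mixture with $\bar q=e^{-NH}$ and $N\eta\bar q\le\bar p\le N\bar q$. Let $\delta+g$ be as good as $\delta$. If $k=0$, then (5) reads

$$\int\{\bar p|g|^2+2(N\bar q-\bar p)\,g\cdot r\}\le0.$$

By Lemma 1, $g=0$ almost everywhere.

2. For $k=1,2$, use the method of Blyth (1951). Let $\phi$ be Lipschitz with compact support in $\mathbb R^k$ and equal to 1 on the unit ball. Put $s=1/(N\eta)$ and $m=P_s(\phi^2)$. If $\gamma(z)$ has precision $\tau\ge1/s$, then $m=P_{1/\tau}P_{s-1/\tau}(\phi^2)$. So $m(x)\gamma(z)$ is a mixture of Gaussian functions on $\mathbb R^n$ of the same precision $\tau$. Hence (5) holds with $q=m\bar q$ and $p=m\bar p$. Dropping the nonnegative term in $g\cdot r$ gives

$$N\eta\int m\bar q|g|^2\le2\int\bar q\,|g|\,|\nabla m|.$$

Since $|\nabla m|^2\le4mP_s|\nabla\phi|^2$, it follows that $\int m\bar q|g|^2\le C\int|\nabla\phi|^2$. In dimensions 1 and 2 the right side can be made arbitrarily small, while $m$ stays above a fixed positive function. So $g=0$ almost everywhere.

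3. Let $k\ge3$. Choose a vector $v$ and a smooth $\chi(z)\ge0$, not identically 0, supported in a ball on which $v\cdot\nabla H\ge1$. With $w=1/(1+|x|^2)$, put

$$g=(-\varepsilon\chi wx,\ \varepsilon^2\chi^2wv).$$

Then $\operatorname{div}g\le(-\varepsilon+C\varepsilon^2)\chi w$ and $|g|^2-2g\cdot r\le(-\varepsilon^2+C\varepsilon^4)\chi^2w$. For small $\varepsilon>0$, integration by parts in (3) gives $\Delta(\gamma)<0$ for every $\gamma$. ∎

*Proof of Theorem 2.* The argument lets $N\to\infty$, as with Carleman weights in unique continuation (Hörmander 1963).

1. Fix $t>\min H$ and let $U=\{H<t\}$. Take a closed ball $K$ whose interior contains $\{H\le t+1\}$, and take $G,\kappa$ as in (4). Let $\Psi$ be smooth, concave, and nondecreasing, equal to the identity below $G(t)$ and constant above $G(t+1)$. Put

$$V_0=\Psi(G(H)),\qquad B=G'(H)\,b,\qquad\beta_0=\kappa\,\Psi'(G(H))\,B.$$

The pair $(V_0,\beta_0)$ satisfies (6) for all $y,z$. If $H(y)\ge t+1$, this holds because $y$ maximizes $V_0$. If $H(y)<t+1$ and $z\in K$, it follows from (4) and concavity. Finally, let $H(y)<t+1$ and $z\notin K$. The right side of (6) is convex along the segment from $y$ to $z$. It is at most $\max V_0$ at $y$ and at least $\max V_0$ where the segment leaves $K$. So it is at least $\max V_0$ at $z$.

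2. Choose $\eta>0$ with $\kappa B+3\eta\le B$ on $U$. Let $\zeta\ge0$ be smooth, vanish on $K$, equal a positive multiple of $|y|^2$ for large $|y|$, and satisfy $\nabla^2\zeta\le I$. Apply Lemma 2 to $V=V_0+\eta\zeta$ and $\beta=\beta_0+\eta$.

Let $\delta+g$ be as good as $\delta$. On $U$ one has $\nabla q=-NBq\,r$ and $p\le NBq$. By Lemma 1, the integrand of (5) is at least $N\eta q|g|^2$ there. Off $U$ one has $V\ge G(t)$, and the integrand is at least $-CNq(|r|^2+|\nabla V|^2)$. Hence

$$\int_Ue^{N\{G(t)-V\}}|g|^2\le C\int e^{G(t)-V}(|r|^2+|\nabla V|^2).$$

The right side is finite because $\delta$ has finite risk, and it does not depend on $N$. Since $V<G(t)$ on $U$, letting $N\to\infty$ shows that $g=0$ almost everywhere on $U$. Now let $t\to\infty$. ∎

*Remark 1.* The conclusions on admissibility hold for every loss $(\delta-\theta)\cdot D(\delta-\theta)$ with $D$ positive definite. By a standard argument, if $g$ gives an improvement for the loss matrix $I$, then $\varepsilon D^{-1}g$ gives one for $D$ when $\varepsilon$ is small. In the other direction, use $\varepsilon Dg$. A covariance $\sigma^2\Sigma$ with known nonsingular $\Sigma$ is reduced to (1) by passing to $\Sigma^{-1/2}Y$.

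## 3. TWO CLASSES OF BETTER ESTIMATORS

Write $y\to z$ if the fit computed from $y$ is closer to $z$ than to $y$; that is, if $|z-\delta(y)|<|y-\delta(y)|$. Equivalently,

$$r(y)\cdot(z-y)+\tfrac12|z-y|^2<0.\tag{8}$$

A *cycle* is a chain $y_1\to\cdots\to y_k\to y_{k+1}=y_1$ of points at which $\delta$ is approximately continuous. Almost every point has this property. One may assume that $y_1,\dots,y_k$ are distinct. Absence of cycles is the analog of Houthakker's (1950) axiom of revealed preference, with balls in place of budget sets. Condition (4) is the analog of Afriat's (1967) inequalities.

Given a cycle, put $d_i=y_{i+1}-y_i$. By approximate continuity, there are $c>0$ and a bounded set $S$ of positive measure such that the sets $y_i+S$ are disjoint and

$$|y-\delta(y)|^2-|y+d_i-\delta(y)|^2\ge c\quad\text{for }y\in y_i+S.\tag{9}$$

**Theorem 3.** An estimator with a cycle is inadmissible. Specifically, let $g=-\varepsilon d_i$ on $y_i+S$ and $g=0$ elsewhere, where $0<\varepsilon<c/\max|d_i|^2$. Then $\delta+g$ has smaller risk at every $(\theta,\sigma)$.

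*Proof.* At $y\in y_i+S$, the change in loss is

$$\varepsilon^2|d_i|^2-\varepsilon\{|y-\delta|^2-|y+d_i-\delta|^2\}-\varepsilon\{|y+d_i-\theta|^2-|y-\theta|^2\}.$$

The first two terms have a negative sum by (9). For the third, fix $x\in S$ and let $t_i=|y_i+x-\theta|^2$. Since $e^{-\tau t/2}$ is decreasing,

$$\sum_i(t_{i+1}-t_i)e^{-\tau t_i/2}\ge\sum_i\int_{t_i}^{t_{i+1}}e^{-\tau t/2}\,dt=0.$$

Integrating over $x$ shows that the third term has nonpositive expectation. ∎

**Corollary 2.** Suppose that $\delta$ agrees on a set $E$ of positive measure with a $C^1$ map, defined near $E$, whose Jacobian is $J$. Suppose that at each point of $E$, $r\ne0$ and the form $u\cdot Jv$ on the hyperplane $r^\perp$ is either not symmetric or not nonnegative definite. Then $\delta$ has a cycle and is inadmissible.

*Proof.* Choose $y_0\in E$ such that every neighborhood of $y_0$ meets $E$ in positive measure. At $y_0$ there is a closed polygon $x_1,\dots,x_k$ in $r^\perp$ with $\sum Jx_i\cdot(x_{i+1}-x_i)>0$. If $v\cdot Jv<0$, use the vertices $0$ and $v$. If $u\cdot Jv\ne v\cdot Ju$, inscribe a fine, suitably oriented polygon in the curve $u\cos t+v\sin t$. Consequently the numbers

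$$c_i=(I-J)x_i\cdot(x_{i+1}-x_i)+\tfrac12|x_{i+1}-x_i|^2$$

have a negative mean $\bar c$. Choose $t_i$, with $t_{k+1}=t_1$, so that $t_{i+1}-t_i+c_i=\bar c$.

Let $r$ now denote the residual of the $C^1$ map, and let $\Pi(y)$ project onto $r(y)^\perp$. Define

$$T_i(y)=y+\varepsilon\Pi(y)x_i+\varepsilon^2t_i\,r(y)/|r(y)|^2.$$

For the pair $(T_iy,T_{i+1}y)$, the left side of (8) is $\varepsilon^2\{\bar c+o(1)\}$ as $(y,\varepsilon)\to(y_0,0)$. It is therefore negative for $y$ in a small ball $U$ about $y_0$ and all small $\varepsilon>0$. As $\varepsilon\to0$, each $T_i$ tends to the identity in $C^1$, so the measure of $\{y\in E\cap U:T_iy\notin E\}$ tends to 0. Hence, for some $y$, all the $T_iy$ lie in $E$ and are points of approximate continuity. They form a cycle. ∎

For smooth shrinkage estimators, Theorem 3 has a converse. Write $\delta_a(y)=y-a\,r(y)$. By (8), a cycle of $\delta_a$ remains a cycle when $a$ increases. Let

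$$a^*=\sup\{a\ge0:\delta_a\text{ has no cycle}\}.$$

**Theorem 4.** Suppose that $\delta$ is $C^\infty$, $\delta(0)=0$, $I-J(0)$ is nonsingular, and

$$y\cdot r(y)\ge c\,|y|\,|r(y)|>0\quad\text{for }y\ne0,$$

where $c$ is a constant. Then $\delta_a$ is admissible for $0<a<a^*$ and inadmissible for $a>a^*$. In particular, $\delta$ has no cycle if and only if $\delta_a$ is admissible for every $a\in(0,1)$.

The assumptions hold for every smooth contraction that fixes 0. No symmetry is assumed. The value $a=a^*$ is not decided.

*Proof.* Theorem 3 covers $a>a^*$, and a cycle of $\delta$ persists for $a$ near 1. The assumptions are unchanged when $r$ is multiplied by a positive constant. It therefore suffices to assume that $\delta$ has no cycle and to prove that $\delta_a$ is admissible for $0<a<1$.

Call a piecewise $C^1$ path *descending* if $r(y)\cdot\dot y<0$ along it. A fine subdivision of such a path is a chain by (8). So no descending path is closed.

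1. *Construction of $H$.* Write $y=\rho\omega$ with $|\omega|=1$, and $r=\rho\,\bar r(\rho,\omega)$. The function $\bar r$ is smooth up to $\rho=0$, and $\omega\cdot\bar r\ge c|\bar r|>0$. Any path on the sphere lifts to paths with $r\cdot\dot y=0$ by solving

$$\dot\rho=-\rho\,(\bar r\cdot\dot\omega)/(\bar r\cdot\omega).\tag{10}$$

Solutions exist globally because $|\dot\rho|\le\rho|\dot\omega|/c$.

The lift of a closed path is closed. Otherwise, after reversing direction if necessary, it ends at a larger radius than it started. This remains true after a small term $-\varepsilon\rho$ is added to the right side of (10). The perturbed path is descending, and an inward radial segment closes it, which is impossible.

Fix $\omega_0$. Let $t(\rho,\omega)$ be the final radius of a lift that starts at $\rho\omega$ and ends in direction $\omega_0$. It does not depend on the path. By smooth dependence of solutions on their data, $t$ is smooth and $\partial_\rho t>0$. Also $t(0,\omega)=0$ and $t\ge e^{-\pi/c}\rho$. Put $H=t^2/2$. Since $H$ is constant along lifts, $\nabla H=b\,r$ for $y\neq0$, where

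$$b=(t/\rho)\,\partial_\rho t/(\omega\cdot\bar r)$$

is smooth and positive in $(\rho,\omega)$ for $\rho\ge0$.

2. *Regularity at 0.* Write $H=H_0+\rho^3k(\rho,\omega)$, with $H_0$ homogeneous of degree 2 and $k$ smooth. The second term has a locally Lipschitz Hessian in $y$. With $A=I-J(0)$, the leading terms give $\nabla H_0=b(0,\omega)Ay$. Euler's identity gives $2H_0=b(0,\omega)\,y\cdot Ay$. Therefore

$$\nabla\log b(0,\omega)=(A-A^{\mathsf T})y/(y\cdot Ay).$$

Integrating around the great circle through orthonormal vectors $u,v$ shows that $v\cdot(A-A^{\mathsf T})u=0$. So $b(0,\omega)$ is constant and $H_0$ is quadratic. Thus $H$ and $b$ have the regularity required in Theorem 2.

3. *If $y\to z$, then $H(z)<H(y)$.* Here $y\ne0$. If $H(z)>H(y)$, join $z$ to $y$ in the coordinates $(t,\omega)$ with $t$ decreasing at a constant rate. This path is descending and produces a cycle. Hence $H\le H(y)$ on the open ball $\{z:y\to z\}$. The inequality is strict because $H$ has no local maximum.

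Apply this to $z=y+\varepsilon v-s\varepsilon^2r/(2|r|^2)$, where $s>1$ and $v\perp r$ is a unit vector. Letting $\varepsilon\to0$ and then $s\to1$ gives

$$v\cdot\nabla^2H(y)v\le b(y)\quad\text{if }|v|=1\text{ and }v\cdot r(y)=0.\tag{11}$$

At $y=0$, (11) holds for every unit $v$, by a limit along a ray with direction $u$ such that $Au\perp v$.

4. *Verification of (4).* Fix $a<a_1<1$ and a closed ball $K$. Let $E_\lambda(u)=(1-e^{-\lambda u})/\lambda$. This is nonincreasing in $\lambda$ and at most $\min(u,1/\lambda)$. The claim is that for some $\lambda>0$,

$$E_\lambda(H(z)-H(y))\le b(y)\{r(y)\cdot(z-y)+|z-y|^2/(2a_1)\},\qquad y,z\in K.\tag{12}$$

Otherwise (12) fails along sequences $\lambda_j\to\infty$ and $(y_j,z_j)\to(y,z)$. Put $u_j=H(z_j)-H(y_j)$. The limit of the right side is at most 0. If $z\ne y$, this implies (8). Then $u_j$ has a negative limit by step 3, so the left side tends to $-\infty$, a contradiction.

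If $z=y$, let $\varepsilon_j=|z_j-y_j|>0$ and assume that $(z_j-y_j)/\varepsilon_j\to v$. Taylor's formula and the failure of (12) give

$$0\le u_j-E_{\lambda_j}(u_j)\le\tfrac12\varepsilon_j^2\{v\cdot\nabla^2H(y)v-b(y)/a_1+o(1)\}.$$

For each fixed $\lambda$, the middle expression is eventually at least $\lambda u_j^2/4$. Hence $u_j=o(\varepsilon_j)$, so $v\cdot r(y)=0$. By (11) the right side is eventually negative, again a contradiction.

Inequality (12) is (4) for $\delta_a$, with $G(u)=-e^{-\lambda u}$, $\kappa=a/a_1$, and $b/a$ in place of $b$. Theorem 2 completes the proof. ∎

The second construction shows that absence of cycles is not enough without smoothness. For known variance, Shao and Strawderman (1994) improved the positive-part James–Stein estimator, which has a kink. Here one modification must serve all variances.

**Theorem 5.** Suppose that, near $y_0$, $\delta$ is continuous and coincides with $C^\infty$ maps on the two sides of a smooth hypersurface through $y_0$. Let $J_+$ and $J_-$ be their Jacobians at $y_0$. If $r(y_0)\ne0$ and $e\cdot J_+e\ne e\cdot J_-e$ for some unit vector $e\perp r(y_0)$, then a modification of $\delta$ near $y_0$ has smaller risk at every $(\theta,\sigma)$.

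**Lemma 3.** For every $\eta>0$ there are smooth, compactly supported functions $\phi$ and $w\ge0$ on $\mathbb R$, with $\phi(0)=1$ and $\int w\le\eta$, such that every Gaussian function on $\mathbb R$ satisfies

$$\Big|\int\phi'\gamma''\Big|\le\int w\,(\gamma''+2\tau\gamma).\tag{13}$$

*Proof.* Normalize $\gamma=\exp(vx-\tau x^2/2)$ and put

$$\Gamma=\gamma''+2\tau\gamma=\{(v-\tau x)^2+\tau\}\gamma.$$

Fix a smooth $\phi_1$ supported in $[-1,1]$ with $\phi_1(0)=1$, and let $T=|\int\phi_1'\gamma''|$.

As $v^2+\tau\to0$, $T=|\int\phi_1\gamma'''|=O\{(v^2+\tau)^{3/2}\}$, whereas $\int_{-1}^1\Gamma$ has exact order $v^2+\tau$. As $v^2+\tau\to\infty$, $T=|\int\phi_1'''\gamma|\le C\int_{-1}^1\gamma$, whereas $\min_{[-1,1]}\Gamma/\gamma\to\infty$. So there is $B>1$ such that

$$T\le\frac\eta8\int_{-1}^1\Gamma\quad\text{unless}\quad B^{-1}\le v^2+\tau\le B.$$

In the exceptional case, compactness (allowing $\tau=0$) gives $T\le C\min_{[-1,1]}\Gamma$.

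Let $\rho_j=(2B)^{-j}$ and $\phi(x)=L^{-1}\sum_{j=1}^L\phi_1(x/\rho_j)$. Rescaling by $\rho_j$ replaces $v^2+\tau$ by $\rho_j^2(v^2+\tau)$, so each $\gamma$ is exceptional for at most one $j$. If $\bar\Gamma_j$ is the average of $\Gamma$ over $[-\rho_j,\rho_j]$, then

$$\Big|\int\phi'\gamma''\Big|\le\frac{\eta}{4L}\sum_j\bar\Gamma_j+\frac CL\bar\Gamma_L.$$

The right side is the integral of $\Gamma$ against a fixed step function of mass $\eta/4+C/L$. Take $L$ large and let $w$ be a smooth majorant with mass at most $\eta$. ∎

*Proof of Theorem 5.*

1. By continuity of $\delta$, $J_+-J_-$ annihilates tangent vectors. So $e$ is not tangent, and $r(y_0)$ is not normal to the surface. Parametrize the surface by $\psi(s)$, $s\in\mathbb R^{n-1}$, with $\psi(0)=y_0$ and $r(y_0)\cdot\psi_{s_1}(0)=1$. Subscripts $x$ and $s_1$ denote partial derivatives. Extend $e$ to a smooth unit field $e(s)\perp r(\psi(s))$, and use the local coordinates

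$$y=\Phi(x,s)=\psi(s)+x\,e(s).$$

Label the sides by the sign of $x$. Put $b=r\cdot\Phi_{s_1}$ and $m=r\cdot\Phi_x/b$. As $(x,s)\to0$, $b\to1$ and $m=m_0(x)+o(|x|)$. Here $m_0(x)=\mu_\pm x$ for $\pm x\ge0$, where $\mu_\pm=1-e\cdot J_\pm e$ are unequal.

2. With $\phi,w$ from Lemma 3, put $F=\pm\phi'-w$. By (13),

$$\int F\gamma''\le2\tau\int w\gamma.\tag{14}$$

Also $\int m_0F'=\pm(\mu_+-\mu_-)+\int m_0'w$. Choose the sign and $\eta$ so that $\int m_0F'>4\int w$. Let $(-l,l)$ contain the supports of $\phi$ and $w$, and define

$$W(\xi)=4w(\xi)+c\,(l-|\xi|)_+,\qquad\Psi(\xi)=\int_{-\infty}^\xi(m_0F'-W),$$

where $c>0$ is determined by $\int W=\int m_0F'$. Then $\Psi$ vanishes off $(-l,l)$, and $|F'|+|\Psi|+|\Psi'|\le CW$.

3. For small $\rho>0$ let $\chi(s)=(\rho^2-|s|^2)_+$. Where $\chi>0$, put $\xi=x/\chi$ and

$$Z=\chi^4\Psi(\xi),\qquad A=\chi^2F'(\xi)+Z_{s_1},\qquad g=\frac{A\,\Phi_x-Z_x\,\Phi_{s_1}}{|\det D\Phi|}.\tag{15}$$

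Set these functions to 0 elsewhere. Then $Z$ is Lipschitz with compact support.

Regard a Gaussian function on $\mathbb R^n$ as a function of $(x,s)$. In

$$\int g\cdot\nabla\gamma\,dy=\iint(A\gamma_x-Z_x\gamma_{s_1})\,dx\,ds,$$

the terms containing $Z$ cancel on integration by parts. For fixed $s$, $\gamma$ is Gaussian in $x$ with precision $\tau$. Integrating by parts in $x$ and rescaling (14) therefore gives

$$-2\int g\cdot\nabla\gamma\,dy=2\iint\chi^3F(\xi)\gamma_{xx}\le\tau\iint\chi^3W(\xi)\,\gamma.$$

Next, $Z_x=\chi^3(m_0F'-W)(\xi)$ and $|Z_{s_1}|\le C\chi^3W$. On the support, $m=\chi\{m_0(\xi)+o(1)\}$ uniformly as $\rho\to0$. Hence

$$g\cdot r\,dy=b\,(mA-Z_x)\,dx\,ds=\{1+o(1)\}\chi^3W\,dx\,ds,$$

and $|g|^2\le C\chi^4W^2=o(\chi^3W)$. These error terms do not involve $\gamma$. So for small $\rho$ and every $\gamma$,

$$\Delta(\gamma)\le-\frac\tau2\iint\chi^3W\gamma\,dx\,ds<0.\qquad∎$$

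**Corollary 3.** Let $f(\theta)=\sup_{u\in P}u\cdot\theta$, where $P$ is a polyhedron of dimension at least 2 that is not an affine subspace. Then (2) is inadmissible.

*Proof.* The residual is the projection of $y$ onto $P$ (Moreau 1965). Take a facet of $P$, with unit normal $v$ parallel to the affine hull of $P$. The facet has positive dimension, so its relative interior contains a point $y_0$ that is not a multiple of $v$. There $r(y_0)=y_0$, and the Jacobian jumps by $vv^{\mathsf T}$ across the hyperplane $v\cdot(y-y_0)=0$. Apply Theorem 5 with $e$ along the component of $v$ orthogonal to $y_0$. ∎

## 4. APPLICATIONS IN NONPARAMETRIC REGRESSION

Let $\{M_h\}$ be a bounded family of smoother matrices indexed by a real parameter. Let $\hat h$ be a measurable selection rule, and put $\delta(y)=M_{\hat h(y)}y$. Zhao (1999) observed that the Nadaraya–Watson, Gasser–Müller, and local linear matrices are typically asymmetric. Under the following conditions, no choice of bandwidth removes this defect.

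**Theorem 6.** The estimator $\delta$ is inadmissible in each of these cases.

(a) With positive probability, $\hat h$ equals one fixed value $h$ for which $M_h$ is asymmetric and $\operatorname{rank}(I-M_h)\ge3$.

(b) For some $y$ with $r(y)\ne0$, $\hat h$ is $C^1$ near $y$, $M_h$ is $C^1$ near $h=\hat h(y)$, and $\operatorname{rank}(M_h-M_h^{\mathsf T})>4$ at that $h$.

*Proof.* Put $\Omega=M_h-M_h^{\mathsf T}$. In case (a), $\delta$ agrees with $M_hy$ on a set of positive measure. If the nonzero skew form $\Omega$ vanishes on $r^\perp$, then $\Omega=rw^{\mathsf T}-wr^{\mathsf T}$ for some $w$. Its range is then two-dimensional and contains $r=(I-M_h)y$. By the rank assumption this occurs only for $y$ in a null set, so Corollary 2 applies.

In case (b), $Jv=M_hv$ whenever $v\perp\nabla\hat h$. If $J$ were symmetric on $r^\perp$, the form $\Omega$ would vanish on a subspace of codimension at most 2, and its rank would be at most 4. So Corollary 2 applies on a neighborhood of $y$. ∎

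Selection can also create asymmetry. Smoothing splines have the symmetric matrices $M_\lambda=(I+\lambda Q)^{-1}$, with $Q$ nonnegative definite. Generalized cross-validation (Craven and Wahba 1979) minimizes

$$\mathrm{GCV}(\lambda)=|(I-M_\lambda)y|^2/\{\operatorname{tr}(I-M_\lambda)\}^2.$$

Values at $\lambda=0$ and $\lambda=\infty$ are defined by continuity.

**Theorem 7.** Suppose that $Q$ has at least three distinct positive eigenvalues, and that $\hat\lambda$ minimizes GCV over a nondegenerate closed subinterval of $[0,\infty]$. Then $M_{\hat\lambda}Y$ is inadmissible.

*Proof.*

1. Diagonalize $Q$, with eigenvalues $\mu_i$. Put $t=\log\lambda$ and $a_i=\lambda\mu_i/(1+\lambda\mu_i)$, so that $da_i/dt=a_i(1-a_i)$. Fix an interior value $\lambda_0$, with corresponding $a_i^0$. Take $y_i=(a_i^0)^{-1/2}$ if $\mu_i>0$, and $y_i=0$ otherwise.

Let $X$ take the values $a_i/a_i^0$ with probabilities proportional to $a_i^0$. At this $y$, GCV is a constant multiple of $1+\operatorname{var}(X/EX)$. The variance vanishes only at $\lambda_0$, even when the limits 0 and $\infty$ are included. Its second derivative in $t$ is positive there, because the numbers $1-a_i^0$ with $\mu_i>0$ are not all equal. So the minimum is unique and nondegenerate, and $\hat t$ is smooth near $y$.

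2. At $y$, $I-J=\operatorname{diag}(a_i)+u\,\nabla\hat t^{\,\mathsf T}$. By implicit differentiation,

$$r_i=y_ia_i,\qquad u_i=y_ia_i(1-a_i),\qquad(\nabla\hat t)_i=c_1y_ia_i^2(1-a_i-c_2),$$

where $c_1\ne0$ and $c_2$ are constants. The polynomials $1$, $1-a$, and $a(1-a-c_2)$ are linearly independent on any three points. Hence $r$, $u$, and $\nabla\hat t$ are linearly independent. So $J$ is asymmetric on $r^\perp$, at $y$ and nearby. Apply Corollary 2. ∎

*Remark 2.* Suppose instead that $\hat\lambda$ minimizes $w(\lambda)\,y\cdot(I-M_\lambda)y$ over a compact subset of $(0,\infty)$, with $w$ positive and continuous. Generalized maximum likelihood (Wahba 1985) has this form. Since

$$y\cdot(I-M_\lambda)y=\min_\theta\{|y-\theta|^2+\lambda\,\theta\cdot Q\theta\},$$

the minimized criterion is strictly smaller at $z$ than at $y$ whenever $y\to z$. Such rules therefore have no cycles, unlike GCV. This alone does not prove them admissible.

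Zhao's asymptotic gains come from removing negative eigenvalues, and she proposed applying that correction at the selected bandwidth. The proposal becomes valid for an arbitrary selector on a finite grid after one extra check.

For each $h$, let $e_i$ be orthonormal eigenvectors of $(M_h+M_h^{\mathsf T})/2$ with negative eigenvalues $\lambda_i$. Put

$$u_i(y)=\frac{e_i\cdot(I-M_h)y}{1-\lambda_i},\qquad T_iy=y-2u_i(y)e_i.$$

With these quantities evaluated at $h=\hat h(y)$, define

$$\tilde\delta(y)=M_hy+\sum_i|\lambda_i|\,u_i(y)\,1\{\hat h(T_iy)=h\}\,e_i.\tag{16}$$

Thus a component is corrected only if the selector returns the same bandwidth on the reflected data.

**Theorem 8.** If $\hat h$ takes finitely many values, then for all $(\theta,\sigma)$,

$$R(\tilde\delta;\theta,\sigma)\le R(\delta;\theta,\sigma)-E|\tilde\delta-\delta|^2.$$

*Proof.* This is a conditional form of the classical positive-part argument. By orthogonality, the reduction in loss is a sum over $h$ and $i$. Fix one pair and drop the subscript $i$. Its term is supported on $S=\{y:\hat h(y)=h=\hat h(Ty)\}$.

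Condition on the line through $Y$ parallel to $e$. Since $u(e)=1$, this line can be written $y=\bar y+ue$ with $u(\bar y)=0$. On it, $T$ sends $u$ to $-u$, so $S$ is symmetric. Also $u\sim N(\mu,\sigma^2)$ with $\mu=e\cdot(\theta-\bar y)$. On $S$ one has $e\cdot(\delta-\theta)=\lambda u-\mu$ and $e\cdot(\tilde\delta-\theta)=-\mu$. The reduction in loss is therefore $\lambda^2u^2+2|\lambda|\mu u$. Symmetry of $S$ gives $E(\mu u1_S)\ge0$. Summing over $h$ and $i$ proves the result. ∎

*Remark 3.* For a fixed bandwidth and symmetric $M_h$, (16) is Zhao's estimator $\mathbf H_1Y$. The indicators also equal 1 when the $M_h$ are symmetric, the $e_i$ come from a common eigenbasis, and $\hat h$ depends only on the squared coordinates of $y$ in that basis. This covers GCV on a grid for an equally spaced periodic design, where her unmodified eigenvalue correction is thus justified. No corresponding claim is made for her symmetrization step.

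## 5. EXAMPLES

*Example 1.* Let $D$ be the matrix of $k$th differences, with $k\ge1$ and $n\ge k+2$. Use (2) with

$$f(\theta)=\lambda\sum_j\{\varepsilon^2+(D\theta)_j^2\}^{1/2},\qquad\lambda>0.$$

For $\varepsilon>0$, the Hessian of $f$ is bounded and Lipschitz. The fixed points of $\delta$ form the $k$-dimensional null space of $D$. By Theorem 1, the estimator is admissible for $k=1,2$ and inadmissible for $k\ge3$.

At $\varepsilon=0$ one obtains total variation denoising ($k=1$) and trend filtering ($k\ge2$). These are inadmissible by Corollary 3, with $P=D^{\mathsf T}[-\lambda,\lambda]^{n-k}$. Thus for $k\le2$, arbitrarily slight rounding of the penalty turns an inadmissible smoother into an admissible one.

*Example 2.* The fitted values of the lasso, with design matrix $X\ne0$ and fixed $\lambda>0$, correspond to $P=\{u:\|X^{\mathsf T}u\|_\infty\le\lambda\}$. By Corollary 3, they can be strictly improved at every $(\theta,\sigma)$ without knowledge of $\sigma$. This includes soft thresholding in an orthonormal basis.

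*Example 3.* Consider the Nadaraya–Watson estimator on $n$ equally spaced points with a symmetric nonnegative kernel. Suppose that the kernel weight $K_{ij}$ is positive exactly when $|i-j|\le m$, where $3\le m\le n/3$. If $d_i$ are the row sums, then

$$(M_h-M_h^{\mathsf T})_{ij}=K_{ij}(1/d_i-1/d_j).$$

The block with rows $1,\dots,m$ and columns $m+1,\dots,2m$ is triangular with nonzero diagonal. The block with both indices in $m+1,\dots,2m$ is zero. So the rank is at least $2m\ge6$. Also $\operatorname{rank}(I-M_h)=n-1$, since $M_h$ is irreducible and stochastic. Both rank conditions of Theorem 6 hold. In particular, every rule that selects a given bandwidth of this kind with positive probability yields an inadmissible estimator.

*Example 4.* Some data-driven rules are admissible. Let $Q$ be positive definite and $A_t=I-(I+e^tQ)^{-1}$. Let $\hat t$ minimize

$$\log(1+y\cdot A_ty)+t^2,$$

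and put $\delta(y)=y-A_{\hat t}\,y$. Each eigenvalue of $A_t$ becomes log-convex after multiplication by $e^{t^2/8}$. So the first term has second derivative at least $-1/4$ in $t$, and the minimum value $H(y)$ is smooth. It tends to infinity, and $\nabla H=b\,r$ with $b=2/(1+y\cdot A_{\hat t}\,y)$. Concavity of the logarithm gives

$$H(z)-H(y)\le b(y)\{r(y)\cdot(z-y)+\tfrac12(z-y)\cdot A_{\hat t(y)}(z-y)\}.$$

On each ball, $A_{\hat t(y)}\le\kappa I$ for some $\kappa<1$. By Theorem 2, this estimator is admissible.
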